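\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\tier}{\mathsf{tier}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\trq}{\textsc{trq}}
\newcommand{\mdp}{\textsc{mdp}}
\newcommand{\pac}{\textsc{pac}}
\newcommand{\ssum}{\sum\nolimits'}

\title{A PAC Reinforcement Learning Algorithm with\\ Optimal Dependence on the Action Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how the sample complexity of exploration in a discounted Markov decision process (\mdp) depends on the action gaps $\Delta(s,a)$. It presents Tiered Rollout Q-learning (\trq), a hybrid of bootstrapping and Monte Carlo estimation that learns from a single trajectory. For every accuracy $\epsilon$, with high probability, \trq{} is $\epsilon$-optimal on all but
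\[
\widetilde{\mathcal O}\Big(\frac{1}{\epsilon(1-\gamma)^3}\sum_{s}\sum_{a\ne\pi^*(s)}\frac{1}{\Delta(s,a)+\epsilon}\Big)
\]
timesteps. The bound has no lower-order term and no term for the actions of the optimal policy $\pi^*$. It never exceeds the minimax rate $|S||A|/(\epsilon^2(1-\gamma)^3)$. A matching lower bound is proved for every list of gaps ranging from order $\epsilon(1-\gamma)$ to order $1/(1-\gamma)$.
\end{abstract}

\section{Introduction}

A reinforcement learning algorithm is probably approximately correct (\pac) if, with high probability, it falls more than $\epsilon$ short of optimal on only a bounded number of timesteps. That number is its \emph{sample complexity} \cite{kakade,strehl09}. For discounted \mdp{}s, the known bounds come from a model-based and a model-free line of work. Throughout this section logarithmic factors are omitted, and $h=1/(1-\gamma)$.

The model-based line starts with $E^3$ and R-max \cite{kearns,brafman}, and the model-free line with Delayed Q-learning \cite{strehl06}. Zehfroosh and Tanner \cite{ddq} merged the last two into Dyna-Delayed Q-learning, for which their main theorem gives
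\begin{equation}\label{eq:ddq}
\min\big\{|S|^2|A|h^8/\epsilon^3,\ |S||A|h^8/\epsilon^4\big\}.
\end{equation}
Other algorithms have better rates. Mormax achieves $|S||A|h^6/\epsilon^2$ \cite{szita}, and UCB Q-learning achieves $|S||A|h^7/\epsilon^2$ \cite{dong}. Lattimore and Hutter \cite{lattimore} prove an upper bound of $|S|^2|A|h^3/\epsilon^2$ and a lower bound of $|S||A|h^3/\epsilon^2$. Zhang, Zhou and Ji \cite{zzj} obtain $|S||A|h^{5.5}/\epsilon^2$ for all $\epsilon$, and meet the lower bound when $\epsilon$ is below an inverse polynomial in $|S|$, $|A|$ and $h$. A Bayesian algorithm is analyzed in \cite{eubrl}.

All of these are worst-case results. They charge at least $h^3/\epsilon^2$ to each state-action pair, even if the action is plainly bad or is the only one available. Bounds that reflect the gap $\Delta(s,a)$ between an action and the best one have been developed mostly for regret. In episodic problems, Simchowitz and Jamieson \cite{simchowitz} bound regret by a sum of inverse gaps plus further terms. One of these is $|S|/\Delta_{\min}$, which they show to be unavoidable for standard optimistic algorithms. Xu, Ma and Du \cite{xu} remove that term when optimal actions are unique, at the price of a larger power of the horizon; see also \cite{zzx}. For discounted problems, \cite{yang} gives regret $|S||A|h^6/\Delta_{\min}$ times the logarithm of the running time, and \cite{zamir} gives variance-dependent regret. Bounds that grow with the running time do not limit the number of bad timesteps on an infinite trajectory.

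The present paper replaces \eqref{eq:ddq} by
\begin{equation}\label{eq:new}
\frac{h^3}{\epsilon}\,\Gamma_M(\epsilon),\qquad \Gamma_M(\epsilon)=\sum_{s}\sum_{a\neq\pi^*(s)}\frac1{\Delta(s,a)+\epsilon},
\end{equation}
for every \mdp{} $M$ and every $\epsilon\in(0,h)$. The algorithm does not know the gaps, and ties are allowed. Since $\Gamma_M(\epsilon)\le|S||A|/\epsilon$, the worst case of \eqref{eq:new} meets the lower bound of \cite{lattimore} at every accuracy. Away from the worst case, \eqref{eq:new} goes below that rate. When optimal actions are unique, it grows as $1/\epsilon$ and not as $1/\epsilon^2$. When $k$ actions compete closely with $\pi^*$ and the other gaps are of order $h$, it is at most $kh^3/\epsilon^2+|S||A|h^2/\epsilon$. States with a single action cost nothing, however many there are. A lower bound shows that \eqref{eq:new} is the right function of the gaps.

Several ingredients come from earlier work. Eliminating actions, probing the widest confidence interval, and rolling out through states whose best action is known are the ideas of \cite{xu}. Estimating differences of value functions is the basis of variance-reduced value iteration \cite{sidford}, and dyadic schedules of differences are used in robust streaming \cite{woodruff}. The closest use of such a schedule is by Chen, Lu and Zhang \cite{chen}. Working with a generative model, they keep dyadic snapshots of a decreasing value function and control their variance through the Bellman inequality. Losing only a factor $1+1/J$ in each of $J$ stages is a device of \cite{jin}.

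Two further ingredients are introduced here. The first is a hierarchy of accuracy tiers, which keeps outdated rollouts from costing extra powers of $h$. The second is an inequality for decreasing sequences of functions (Lemma~\ref{lem:dyadic}), which makes dyadic snapshots usable when the environment decides which pairs get sampled.

Section~\ref{sec:pre} fixes notation and recalls the probabilistic tools. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:pac} proves the bound \eqref{eq:new}. Section~\ref{sec:lower} gives the lower bound. The lemmas are proved in the Appendix.

\section{Technical Preliminaries}\label{sec:pre}

A finite \mdp{} $M=\{S,A,R,T,\gamma\}$ consists of
\begin{center}
\begin{tabular}{ll}
$S$ & the states,\\
$A$ & the actions, of which a nonempty set $A_s\subseteq A$ is available at $s$,\\
$R(s,a)$ & the mean of the reward, which takes values in $[0,1]$,\\
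$T(s,a,\cdot)$ & the distribution of the next state,\\
$\gamma\in[0,1)$ & the discount factor, with $h=1/(1-\gamma)$.
\end{tabular}
\end{center}
The setting of \cite{ddq} is the case $A_s=A$. The learner knows neither $R$ nor $T$ and cannot reset the state. Let $v_M^*$ and $Q^*_M$ be the optimal value functions, and fix an optimal deterministic policy $\pi^*$. The \emph{gap} of a pair is $\Delta(s,a)=v^*_M(s)-Q^*_M(s,a)$. The quantity $\Gamma_M(\epsilon)$ in \eqref{eq:new} does not depend on the choice of $\pi^*$.

\begin{definition}\label{def:mistake}
Let $\mathcal F_t$ be the history of an algorithm $\mathcal A$ up to its arrival at $s_t$, including its past coin tosses, and let $v_M^{\mathcal A_t}(s_t)=\E[\sum_{k\ge0}\gamma^kr_{t+k}\mid\mathcal F_t]$. Timestep $t$ is a \emph{mistake} if $v_M^{\mathcal A_t}(s_t)<v_M^*(s_t)-\epsilon$.
\end{definition}

As in \cite{ddq,strehl09,lattimore}, this evaluates the non-stationary policy that is actually executed; \cite{zzj} evaluates the current greedy policy instead. Telescoping the Bellman equation gives
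\begin{equation}\label{eq:loss}
v_M^*(s_t)-v_M^{\mathcal A_t}(s_t)=\E\Big[\sum_{k\ge0}\gamma^k\Delta(s_{t+k},a_{t+k})\,\Big|\,\mathcal F_t\Big].
\end{equation}

It is convenient to rescale. Put
\[
v=v^*_M/h,\qquad q=Q^*_M/h,\qquad g=\Delta/h,\qquad \xi=\epsilon/h,\qquad G=h\Gamma_M(\epsilon)=\sum_s\sum_{a\ne\pi^*(s)}\frac1{g(s,a)+\xi}.
\]
Let $d$ be the number of pairs $x=(s,a)$ with $|A_s|\ge2$. If $d=0$ there are no mistakes, so assume $d\ge2$. Then $d/4\le G\le d/\xi$.

Discounting can be simulated by attaching to a step an independent coin that shows \emph{stop} with probability $1-\gamma$. If a step with reward $r$ shows stop, its \emph{result} is $\top$ with probability $r$ and $\bot$ otherwise. If it does not show stop, its result is the next state. A stop is only bookkeeping: the \mdp{} carries on from its next state. Set $v(\top)=1$ and $v(\bot)=0$. Then $v$ of the result of $(s,a)$ has mean $q(s,a)\le v(s)$.

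\begin{definition}
For $\Sigma\subseteq S$, let $P_x^\Sigma$ be the law of the first result in $\Sigma\cup\{\top,\bot\}$ when the pair $x$ is executed and $\pi^*$ is followed afterwards. Write $Pf$ for the mean of $f$ under $P$. A function $f$ on $S\cup\{\top,\bot\}$ is \emph{$\Sigma$-excessive} if $f(s)\ge P^\Sigma_{s,\pi^*(s)}f$ for all $s\in S$.
\end{definition}

Optional stopping gives $P^\Sigma_xv=q(x)$ for every $\Sigma$. If $f$ is $\Sigma$-excessive, then
\begin{equation}\label{eq:exc}
P_x^{\Sigma'}f\le P_x^{\Sigma}f\le P_x^{\Sigma''}f\qquad\text{whenever }\Sigma'\subseteq\Sigma\subseteq\Sigma''.
\end{equation}
The first inequality holds because $f$ is a supermartingale along the successive results in $\Sigma\cup\{\top,\bot\}$, up to the first stop. The second follows by conditioning on the first result in $\Sigma''\cup\{\top,\bot\}$.

Two known inequalities are used repeatedly.

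\begin{theorem}[\cite{feige,freedman}]\label{thm:tools}
(i) If $Z_1,\dots,Z_k$ are independent and nonnegative with common mean $\mu>0$, then $\Pr(\sum_i Z_i<(k+1)\mu)\ge1/13$.

(ii) Let $Z_i$ be martingale differences with $|Z_i|\le1$ and conditional variances $\sigma_i^2$. Fix $\lambda\in(0,1]$ and $\iota>0$. With probability at least $1-e^{-\iota}$, for all $n$,
\begin{equation}\label{eq:freedman}
\sum_{i\le n}Z_i\le\lambda\sum_{i\le n}\sigma_i^2+\iota/\lambda .
\end{equation}
\end{theorem}

In particular, let $Z_i\in[0,1]$ be adapted with conditional means $p_i$, and fix $k\ge1$. Then each of
\begin{equation}\label{eq:mult}
\sum p_i\le\big(1+\tfrac1k\big)\Big(\sum Z_i+(k+1)\iota\Big),\qquad \sum Z_i\le2\sum p_i+\iota
\end{equation}
holds for all partial sums with probability at least $1-e^{-\iota}$.

\section{TRQ Algorithm}\label{sec:alg}

Algorithm~\ref{alg:trq} sorts states into tiers. A state reaches tier $j$ if its best action is still in doubt when its action values are known to within $2^{1-j}$. Each tier has its own table. Tier $j$ bootstraps at states that have reached it, and rolls out through states that were settled at a coarser tier. The parameters are
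\begin{gather*}
J=\lceil\log_2(1/\xi)\rceil+1,\qquad L=\Big\lceil c_0\log_2\frac{dh\ln(e/\delta)}{\xi}\Big\rceil,\qquad N=2^L,\qquad \iota=\ln\frac1\delta+10L,\\
\eta_j=\frac{2^{-j}}{2J},\qquad \ell_j=\Big\lceil\frac{\iota}{2\eta_j^2}\Big\rceil,\qquad b=25\lceil24\iota\rceil,
\end{gather*}
where $c_0$ is a large absolute constant. Thus $2\le J\le L$, $d\le N$, and $2/\xi\le2^J<4/\xi$. The internal variables are as follows.

\begin{itemize}
\item The \emph{active} actions at $s$, initially $A_s$. A state is \emph{open} if it has at least two active actions, and \emph{closed} otherwise.

\item An interval $[\lo(x),\hi(x)]$ for each pair, initially $[0,1]$. Its length is the \emph{width} of $x$. Over the active actions at $s$, the largest width is $w(s)$ and the largest lower end is $\lo(s)$. Also $\lo(\top)=1$ and $\lo(\bot)=0$.

\item $\tier(s)$, initially $1$ if $|A_s|\ge2$ and $0$ otherwise. Put
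\[
B^j=\{s:\tier(s)\ge j\},\qquad \Sigma^j=B^j\cup\{s:s\text{ is open}\}.
\]
Only open states change tier. So $B^j$ grows with time, $\Sigma^j$ shrinks with time, and $\Sigma^{j+1}\subseteq\Sigma^j$.

\item Tables $Q^1\ge\dots\ge Q^J$, initially $1$. The maximum of $Q^j(s,\cdot)$ over active actions is $V^j(s)$, and an active action attaining it is \emph{$j$-greedy}. Also $V^j(\top)=1$ and $V^j(\bot)=0$.

\item \emph{Snapshots} $f^j_0\ge f^j_1\ge\cdots$. Here $f^j_0\equiv1$, including at $\bot$, and $f^j_1,f^j_2,\dots$ are the successive distinct values of $V^j$. The tables decrease on a grid of step $1/N$, so every snapshot index is at most $1+dN/2<N^2$.

\item \emph{Epochs}. The calls \textsc{Move}$(j,x)$ with given $j$ and $x$ are divided into consecutive epochs $e=0,\dots,JL$. Epoch $e$ has $2^{\lfloor e/J\rfloor}$ calls, except that epoch $JL$ never ends.

\item \emph{Streams} of samples, indexed by $(j,x,e,m)$ and initially empty.
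\end{itemize}

For $m\ge1$ let $2^{k(m)}$ be the largest power of two dividing $m$, and let $m^-=m-2^{k(m)}$. Let $\pre(m)=\{m,m^-,m^{--},\dots,0\}$. With $D^j_m=f^j_{m^-}-f^j_m\ge0$,
\begin{equation}\label{eq:tele}
f^j_\nu=1-\sum_{m\in\pre(\nu)\setminus\{0\}}D^j_m ,
\end{equation}
and the sum has at most $2L$ terms. Underestimating the mean of each term therefore overestimates the mean of $f^j_\nu$.

The estimate $\Est$ of a stream is a variant of the median of means. Let $c$ be the smaller of $N$ and the length of the stream, and let $k=\lfloor c/b\rfloor$. Split the first $kb$ entries into $b$ groups of $k$. Divide the sum of each group by $k+1$, and return the $(b/25)$-th smallest of these $b$ numbers.

\begin{algorithm}[t]
\caption{The \trq{} algorithm (ties are broken by a fixed order)}\label{alg:trq}
\begin{algorithmic}[1]
\State \textbf{Inputs}: $S,(A_s),\gamma,\epsilon,\delta$
\Loop
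\State $s\gets$ the current state
\If{$s$ is closed} execute its active action
\Else
\State $j\gets\tier(s)$ \Comment{a trial begins}
\State $a\gets$ the widest active action if $j<J$, the $J$-greedy action if $j=J$
\State $y\gets\textsc{Move}(j,(s,a))$
\While{$y\in B^j$} $y\gets\textsc{Move}(j,(y,\text{the $j$-greedy action at }y))$
\EndWhile
\If{$j<J$}
\State record the \emph{score} $\lo(y)$ at $s$
\If{$s$ holds $\ell_j$ scores} \Comment{a test ends}
\State $\hi(s,a)\gets Q^j(s,a)$
\State $\lo(s,a)\gets\max\{\lo(s,a),\ \text{mean score}-\eta_j\}$; erase the scores at $s$
\State deactivate all $a'$ with $\hi(s,a')<\lo(s)$, unless no action would remain
\If{$s$ is open and $w(s)\le2^{-j}$} $\tier(s)\gets j+1$
\EndIf
\EndIf
\EndIf
\EndIf
\EndLoop
\Function{Move}{$j,x$}
\State $\nu\gets$ the snapshot index of $V^j$; \ $e\gets$ the epoch of this call
\If{this is the first call of the epoch} $\widetilde\Sigma(j,x)\gets\Sigma^j$
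\EndIf
\State execute $x$, then the sole active actions, until a result $y\in\Sigma^j\cup\{\top,\bot\}$ occurs
\State $\tilde y\gets$ the first result of this call in $\widetilde\Sigma(j,x)\cup\{\top,\bot\}$
\State append $D^j_m(\tilde y)$ to stream $(j,x,e,m)$ for each $m\in\pre(\nu)\setminus\{0\}$
\State $\hat q\gets1-\sum_{m\in\pre(\nu)\setminus\{0\}}\Est(j,x,e,m)$, rounded up to $\{0,\frac1N,\dots,1\}$
\State $Q^i(x)\gets\min\{Q^i(x),\hat q\}$ for all $i\ge j$
\State \Return $y$
\EndFunction
\end{algorithmic}
\end{algorithm}

A call of \textsc{Move} is a \emph{move} of tier $j$, and $y$ is its \emph{outcome}. The moves of one pass through the main loop form a \emph{trial} with \emph{root} $s$. The sets $B^j$ and $\Sigma^j$ do not change during these moves.

A trial of tier $j$ ends either with a stop or at an open state of tier below $j$. The second case is a \emph{handover}, and the next trial then starts at once from that state. A \emph{test} consists of the $\ell_j$ trials whose scores are averaged together. The intervals at $s$ change only when a test at $s$ ends, so all trials of a test begin with the same pair. Widths never increase.

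\section{PAC Analysis of TRQ Algorithm}\label{sec:pac}

The analysis shows that the tiers below $J$ run finitely many trials and incur a total gap of $\widetilde{\mathcal O}(G)$. Tier $J$ may run forever, so it is examined only on the stretches of time that follow a mistake.

The letter $C$ denotes absolute constants that do not depend on $c_0$ and may change from line to line. We have $L\ge c_0$, $\iota\le11L\ln(e/\delta)$ and $dh\ln(e/\delta)/\xi^2\le N^{2/c_0}$. Hence, for any prescribed $C$, a large enough $c_0$ ensures
\begin{equation}\label{eq:N}
N>CL^{14}\iota\, hd/\xi^2 .
\end{equation}
Note also that $e^{-\iota}\le\delta N^{-10}$.

The first lemma concerns the estimator. Its error has no term proportional to the range of the samples, which matters because there are many streams and most have a tiny mean.

\begin{lemma}\label{lem:est}
For $c\le N$ independent, identically distributed, nonnegative samples with mean $\mu$ and variance $\sigma^2$, with probability at least $1-2e^{-\iota}$,
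\begin{equation}\label{eq:est}
0\le\mu-\Est\le10\sigma\sqrt{b/c}+\mu b/c .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

\begin{definition}
A \emph{failure} is either of the following events.
\begin{itemize}
\item The estimate of a stream $(j,x,e,m)$ violates \eqref{eq:est}. Here $\mu$ and $\sigma^2$ are the mean and variance of $D^j_m$ under $P_x^{\widetilde\Sigma}$, where $\widetilde\Sigma$ is the set stored for epoch $e$.
\item In a tier-$j$ test of a pair $x$, a partial sum of the numbers $(\mathrm{score}-q(x))$ exceeds $\ell_j\eta_j$.
\end{itemize}
The \emph{halted execution} ends after the first move that produces a failure or is the $N$-th move of some tier $j<J$. The bookkeeping that follows a move is counted as part of it.
\end{definition}

\begin{lemma}\label{lem:inv}
Until the first failure, the following statements hold.
\begin{enumerate}
\item[(a)] Every $\pi^*(s)$ is active, and $\lo(x)\le q(x)\le\hi(x)$ for all $x$.
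\item[(b)] $Q^j(x)\ge P_x^{\Sigma^j}V^j\ge q(x)$ for all $j$ and $x$. Hence $V^j$ is $\Sigma^j$-excessive and $V^j\ge v$.
\item[(c)] $g(s,a)\le2w(s)$ for active $a$, and $V^j(s)-\lo(s)\le w(s)$ for $j\ge\tier(s)$.
\item[(d)] All moves of tier $j$ use pairs from a nonrandom set of size $d_j\le16\cdot2^{-j}G$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:inv}.\end{proof}

By (a), in every move of the halted execution, $y$ and $\tilde y$ have conditional laws $P_x^{\Sigma^j}$ and $P_x^{\widetilde\Sigma}$. Moreover, a timestep can have a nonzero gap only if it is the first step of a move.

\begin{lemma}\label{lem:fail}
The halted execution contains a failure with probability at most $\delta/4$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:fail}.\end{proof}

The next lemma is deterministic. It compares the variances in \eqref{eq:est} with a quantity that nearly telescopes along the trajectory. Let $\theta=N^{-2}$ and $\Phi(z)=(z+\theta)\ln(z+\theta)$, so that $\Phi$ is convex and $2L$-Lipschitz on $[0,1]$. Put $\Ent_P(F)=P\Phi(F)-\Phi(PF)\ge0$.

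\begin{lemma}\label{lem:dyadic}
Let $1\ge f_0\ge f_1\ge\cdots\ge0$ be functions with indices below $N^2$, and let $P$ be a distribution. Put $D_m=f_{m^-}-f_m$ and
\[
\mathcal E_P(m)=\theta+\sum_{\tau\in\pre(m)}\Ent_P(f_\tau-f_m).
\]
Then $\sum_{m\ge1}PD_m\le2L$ and $\sum_{m\ge1}\Var_P(D_m)/\mathcal E_P(m)\le CL^4$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dyadic}.\end{proof}

\begin{definition}
A \emph{selection} for tier $j$ decides, from the history at the start of each tier-$j$ move, whether that move is selected. After selecting a move it selects the remaining moves of the same trial, except that it ceases for good once $N$ moves have been selected. The selected moves of one trial form a \emph{run}. A run is \emph{finished} if it includes the last move of its trial. The \emph{opening value} of a run is $Q^j(x)$ at its start, where $x$ is its first pair.
\end{definition}

At any time at most one run is unfinished. The following lemma bounds the cost of any selection of moves within one tier. The coefficient of $U$ has to be close to $1$, because the bound will be compounded over $J$ tiers.

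\begin{lemma}\label{lem:runs}
Fix a tier $j$, a selection, and $\lambda\in(0,1]$. Outside an event of probability $\delta/(4J)$, the following holds after every move of the halted execution, provided that no failure has occurred. Let $K$ be the number of runs begun and $E$ the number of all handovers from tier $j$. Let $U$ be the sum of $V^j(y)-v(y)$ over these handovers, where $y$ is the state reached. Put
\[
\Lambda=(1+1/J)^2U+C\lambda L^3(K+E)+CL^7\iota\,(d_j/\lambda+d).
\]
\begin{enumerate}
\item[(a)] The sum over finished runs of $(\text{opening value}-v(\text{last outcome}))$ is at most $\Lambda$.
\item[(b)] The sum of $g$ over the selected moves is at most $\Lambda$ plus the sum over finished runs of $(v(\text{first state})-\text{opening value})$.
\item[(c)] At most $h(2K+4\iota)$ moves have been selected.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:runs}.\end{proof}

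Selecting all moves of each tier below $J$ leads to the next statement.

\begin{lemma}\label{lem:coarse}
With probability at least $1-\delta/2$ the execution is never halted and, over its whole length:
\begin{enumerate}
\item[(a)] the sum of $g$ over all moves of tiers below $J$ is at most $CL^{13}\iota G$;
\item[(b)] the handovers from tier $J$ satisfy $U\le CL^{13}\iota G$ and $E\le CL^{13}\iota G/\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:coarse}.\end{proof}

The main result can now be stated and proved.

\begin{theorem}\label{thm:main}
Let $M$ be any finite \mdp, let $\epsilon\in(0,\frac1{1-\gamma})$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, the \trq{} algorithm makes at most
\[
\frac{CL^{14}\big(L+\ln\frac1\delta\big)}{\epsilon(1-\gamma)^3}\sum_s\sum_{a\ne\pi^*(s)}\frac1{\Delta(s,a)+\epsilon}
\]
mistakes, where $L=\mathcal O\big(\ln\frac{d\ln(e/\delta)}{\epsilon(1-\gamma)^2}\big)$ and $d\le|S||A|$.
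\end{theorem}

\begin{proof}
Let $\tau=\lceil h\ln(2/\xi)\rceil\le2hL$ and $I=\lceil C_1L^{13}\iota G/\xi\rceil$, with $C_1\ge1$ to be chosen. Let $t_1$ be the first mistake, and let $t_{i+1}$ be the first mistake at or after $t_i+\tau$. These are stopping times. Call $[t_i,t_i+\tau)$ a \emph{window} if $i\le I$ and $t_i<\infty$. If there are fewer than $I$ windows, they cover all mistakes, and there are at most $I\tau$ mistakes. Since $hG/\xi=h^3\Gamma_M(\epsilon)/\epsilon$, this is the claimed bound. It remains to rule out $I$ windows.

\emph{The gap in the windows is large.} Write $g_t=g(s_t,a_t)$ and $Z_i=\sum_{k<\tau}\gamma^kg_{t_i+k}$, and let $\E_i$ denote expectation given $\mathcal F_{t_i}$. By \eqref{eq:loss}, $\E[\sum_{k}\gamma^kg_{t+k}\mid\mathcal F_t]$ is always at most $1$, and it exceeds $\xi$ at a mistake. Hence $\E_iZ_i\ge\xi-\gamma^\tau\ge\xi/2$. Also
\[
Z_i^2\le2\sum_{k<\tau}\gamma^kg_{t_i+k}\sum_{k'\ge k}\gamma^{k'}g_{t_i+k'} .
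\]
The action $a_t$ is determined by $\mathcal F_t$, so conditioning the inner sum on $\mathcal F_{t_i+k}$ gives $\E_iZ_i^2\le2\E_iZ_i$. Therefore
\[
\E_ie^{-Z_i/2}\le1-\tfrac12\E_iZ_i+\tfrac18\E_iZ_i^2\le e^{-\xi/8}.
\]
By Markov's inequality, except with probability $e^{-\iota}$, the existence of $I$ windows implies
\begin{equation}\label{eq:large}
\sum_{t\text{ in a window}}g_t\ge\xi I/4-2\iota .
\end{equation}

\emph{The gap in the windows is small.} Select each tier-$J$ move that begins in a window, together with the rest of its trial, up to the limit of $N$ moves. Work on the event of Lemma~\ref{lem:coarse}. Two runs that begin in the same window are separated by a handover or by a stop inside that window. By \eqref{eq:mult}, the windows contain at most $2I\tau/h+\iota$ stops, except with probability $e^{-\iota}$. So $K\le I+E+4LI+\iota$, and Lemma~\ref{lem:coarse}(b) gives $K+E\le CLI$ with $C$ independent of $C_1$.

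Apply Lemma~\ref{lem:runs} with $\lambda=\xi/(C_2L^4)$, where the absolute constant $C_2$ makes the middle term of $\Lambda$ at most $\xi I/8$. By part (c) of that lemma and \eqref{eq:N}, the limit of $N$ moves is not reached. All moves of tier $J$ are greedy, so the opening value of a run starting at $s$ is $V^J(s)\ge v(s)$. The second sum in part (b) is thus nonpositive. Lemma~\ref{lem:inv}(d) gives $d_J/\xi\le8G$. Adding the lower tiers by Lemma~\ref{lem:coarse}(a),
\begin{equation}\label{eq:small}
\sum_{t\text{ in a window}}g_t\le\xi I/8+CL^{13}\iota G ,
\end{equation}
again with $C$ independent of $C_1$.

For large $C_1$, \eqref{eq:large} contradicts \eqref{eq:small}. Fix such a $C_1$, and then fix $c_0$ so that all uses of \eqref{eq:N} are valid. The excluded events have total probability at most $\delta/2+\delta/(4J)+2e^{-\iota}\le\delta$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

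This section tests Theorem~\ref{thm:main} against a family of \mdp{}s that are hard for every algorithm. The family builds on the biased-coin \mdp{}s of \cite{strehl09} and on the waiting state of \cite{lattimore}. The change is that the waiting time before each decision is tuned to the gap of that decision.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$ and $0<\epsilon\le h/256$. Take any integers $k_1,\dots,k_n\ge2$ and any $\Delta_1,\dots,\Delta_n\in[32\epsilon/h,\ h/16]$. For every algorithm there is an \mdp{} $M$ with $4n$ states such that:
\begin{itemize}
\item for each $i$, one state has an optimal action and $k_i-1$ further actions of gap exactly $\Delta_i$, and the other $3n$ states have a single action;
\item with probability at least $1/512$, the algorithm makes at least $2^{-23}h^3\Gamma_M(\epsilon)/\epsilon$ mistakes.
\end{itemize}
\end{theorem}

\begin{proof}
Arrange $n$ blocks in a cycle, where block $i$ has states $0_i,1_i,+_i,-_i$. The process starts at $0_1$. The reward is $1$ at the states $+_i$ and $0$ elsewhere. The transitions are as follows.
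\begin{itemize}
\item From $0_i$ the process goes to $1_i$ with probability $p_i$, and otherwise stays.
\item State $1_i$ has $k_i$ actions and is left with probability $u_i$ under each of them. On leaving with action $a$, the process goes to $+_i$ with probability $\frac12+\kappa_i\one\{a=a_i^*\}$, and otherwise to $-_i$.
\item From $\pm_i$ the process goes to $0_{i+1}$ with probability $1-\gamma$, and otherwise stays.
\end{itemize}
Dropping the index, let $\bar\Delta=\max\{\Delta,16\epsilon\}\le h/16$ and define $u,\kappa,p$ by
\[
1-\gamma+\gamma u=\frac{\Delta}{\bar\Delta},\qquad \frac{\gamma u\kappa}{1-\gamma^2}=\Delta,\qquad \frac{\gamma p}{1-\gamma+\gamma p}=\frac{8\epsilon}{\bar\Delta}.
\]
Since $2(1-\gamma)\le\Delta/\bar\Delta\le1$, we get $u\le1$ and $\gamma u\ge\Delta/(2\bar\Delta)$. Hence $\kappa\le4\bar\Delta/h\le1/4$. Since $8\epsilon/\bar\Delta\le1/2$, we get $p\le\min\{1,32\epsilon/(h\bar\Delta)\}$. Finally $v_M^*(+)-v_M^*(-)=1/(1-\gamma^2)$, so each action other than $a^*$ has gap $\Delta$.

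Draw the $a_i^*$ independently and uniformly, and let $n_i=\lceil k_i/(64\kappa_i^2)\rceil$. The holding times of all states are independent of the $a^*_i$ and are not affected by the actions. Condition on the holding times and on the $a^*_{i'}$ with $i'\neq i$. Consider a timestep $t'$ spent at $1_i$ during the first $n_i$ laps of the cycle.

We use the standard bandit argument \cite{auer}. Let $\mathbb P_a$ be the law of the history through $a_{t'}$ when $a_i^*=a$, and let $\mathbb P_0$ be the law when $\kappa_i$ is replaced by $0$. At most $n_i-1$ departures from $1_i$ precede $t'$. Each departure with action $a$ adds $-\frac12\ln(1-4\kappa_i^2)\le4\kappa_i^2$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_a)$. By the inequalities of Pinsker and Jensen,
\[
\frac1{k_i}\sum_a\mathbb P_a(a_{t'}=a)\le\frac1{k_i}+\sqrt{\frac{2\kappa_i^2(n_i-1)}{k_i}}<\frac34 .
\]
So, given the holding times, each such action is wrong with probability at least $1/4$.

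Let $\mathcal W$ be the set of timesteps spent at $0_i$ in the first $n_i$ laps, over all $i$. Put $\mu=\E|\mathcal W|=\sum_in_i/p_i$. For $t\in\mathcal W$ in block $i$ define, in the drawn \mdp,
\[
\phi_t=\Delta_i\,\E\Big[\sum_{t'}\gamma^{t'-t}\one\{a_{t'}\ne a_i^*\}\,\Big|\,\mathcal F_t\Big],
\]
where $t'$ ranges over the next stay at $1_i$. Without the indicator, this expression equals $\Delta_i\cdot(8\epsilon/\bar\Delta_i)\cdot(\bar\Delta_i/\Delta_i)=8\epsilon$. Thus $\phi_t\le8\epsilon$, and the previous paragraph gives $\E\sum_{t\in\mathcal W}\phi_t\ge2\epsilon\mu$.

By \eqref{eq:loss}, $t$ is a mistake whenever $\phi_t>\epsilon$. The number $Z$ of mistakes in $\mathcal W$ therefore satisfies $\sum_{t\in\mathcal W}\phi_t\le8\epsilon Z+\epsilon|\mathcal W|$, and so $\E Z\ge\mu/8$. Since $|\mathcal W|$ is a sum of independent geometric variables, $\E Z^2\le\E|\mathcal W|^2\le2\mu^2$. The Paley--Zygmund inequality gives $\Pr(Z\ge\mu/16)\ge1/512$, and the same then holds for some fixed choice of the $a_i^*$. To finish, note that
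\[
\mu\ge\sum_i\frac{k_ih^2}{1024\,\bar\Delta_i^2}\cdot\frac{h\bar\Delta_i}{32\epsilon}\ge2^{-19}\,\frac{h^3}{\epsilon}\,\Gamma_M(\epsilon).\qedhere
\]
\end{proof}

Taking all $k_i=2$ realizes any list of gaps in the stated range. Up to constants, both ends of the range are natural. No gap exceeds $h$, and by \eqref{eq:loss} no mistake is possible when all gaps are at most $\epsilon/h$. The theorem also rules out the rate $h^3\sum(\Delta+\epsilon)^{-2}$ that the analogy with bandits would suggest. The reason is that a single wrong decision of gap $\Delta\gg\epsilon$ can turn about $h\Delta/\epsilon$ earlier timesteps into mistakes.

\section{Conclusion}

The sample complexity of exploration is governed by the actions that compete with the optimal policy, each of which costs $1/(\epsilon(\Delta+\epsilon)(1-\gamma)^3)$ up to logarithmic factors. The \trq{} algorithm attains this rate without knowing the gaps, and as a consequence it is minimax optimal at every accuracy, up to the same factors.

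The optimality shown here is over all \mdp{}s with a given list of gaps. An individual \mdp{} may be easier, and the lower bound does not cover gaps below $32\epsilon(1-\gamma)$. The constants and the power of the logarithm were not optimized, and no claim is made about empirical performance.

\appendix

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

If $k=0$ or $\mu=0$, then $\Est=0$ and \eqref{eq:est} holds. Otherwise, by Theorem~\ref{thm:tools}(i), each group yields a number below $\mu$ with probability at least $1/13$. By Hoeffding's inequality, fewer than $b/25$ groups do so with probability at most $\exp(-2b(\frac1{13}-\frac1{25})^2)\le e^{-\iota}$. This gives $\Est\le\mu$.

By Chebyshev's inequality, a group has average below $\mu-10\sigma/\sqrt k$ with probability at most $1/100$. At least $b/25$ groups do so with probability at most $\exp(-2b(0.03)^2)\le e^{-\iota}$. Outside that event,
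\[
\Est\ge\frac{k}{k+1}\Big(\mu-\frac{10\sigma}{\sqrt k}\Big)\ge\mu-\frac{\mu}{k+1}-\frac{10\sigma}{\sqrt{k+1}} .
\]
The claim follows from $k+1>c/b$.

\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

Statement (a) and the first inequality of (b) hold initially. Whenever they hold, $V^j$ is $\Sigma^j$-excessive, and \eqref{eq:exc} gives $P_x^{\Sigma^j}V^j\ge P_x^\emptyset V^j=P_x^\emptyset v=q(x)$. It remains to check that each operation preserves them.

In a move of tier $j$ without failure, \eqref{eq:tele} and \eqref{eq:exc} give, for every $i\ge j$,
\[
\hat q\ge P_x^{\widetilde\Sigma}V^j\ge P_x^{\Sigma^j}V^j\ge P_x^{\Sigma^i}V^j\ge P_x^{\Sigma^i}V^i .
\]
So the new table entries satisfy (b). Any decrease of $V^i$ only lowers the right side of the first inequality in (b), and by \eqref{eq:exc} so does any shrinking of $\Sigma^i$. At the end of a test, the new $\hi(x)$ is at least $q(x)$ by (b). The new $\lo(x)$ is at most $q(x)$ because there was no failure. Hence $\hi(s,\pi^*(s))\ge v(s)\ge\lo(s)$, and $\pi^*(s)$ stays active.

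For (c), every active action has $\hi(s,a)\ge\lo(s)$. Thus
\[
v(s)\le\lo(s,\pi^*(s))+w(s)\le\hi(s,a)+w(s)\le q(s,a)+2w(s).
\]
Also $\hi(s,a)$ is either $1$ or an earlier value of $Q^i(s,a)$ with $i\le\tier(s)$. For $j\ge\tier(s)$ and active $a$, this gives $Q^j(s,a)\le\hi(s,a)\le\lo(s)+w(s)$.

For (d), a state enters tier $j$ while it is open and has $w(s)\le2^{1-j}$. By (c), tier $j$ uses only pairs with $g\le2^{2-j}$, at states that have at least two such pairs. Let $d_j$ be the number of pairs of this kind. At least half of them have $a\ne\pi^*(s)$. Since $\xi<2^{2-j}$, each of those contributes at least $2^j/8$ to $G$.

\section{Proof of Lemma~\ref{lem:fail}}\label{app:fail}

Fix a stream $(j,x,e,m)$. Whether a move contributes to it is known when the move starts. Both $D^j_m$ and $\widetilde\Sigma$ are known when the first contributing move starts. Given the history at that moment, the entries are therefore independent copies of $D^j_m$ under $P_x^{\widetilde\Sigma}$. If the stream is cut short, extend it by further independent copies. Lemma~\ref{lem:est} then applies to each of at most $Jd(JL+1)N^2$ streams and each $c\le N$.

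Consider next a test of the pair $x$. Whatever actions are taken, $v$ is a supermartingale along the results up to the first stop. So the last outcome $y$ of each trial has $\E[v(y)\mid\text{start of the trial}]\le q(x)$. In the halted execution the score is at most $v(y)\in[0,1]$. By the maximal Azuma--Hoeffding inequality, the test produces a failure with probability at most $\exp(-2\ell_j\eta_j^2)\le e^{-\iota}$. The halted execution starts at most $JN$ tests.

For large $c_0$, the union bound gives at most $N^6e^{-\iota}\le\delta/4$.

\section{Proof of Lemma~\ref{lem:dyadic}}\label{app:dyadic}

Write $\mu_m=PD_m$. For a fixed value of $k(m)$, the intervals $(m^-,m]$ are disjoint, so the corresponding $D_m$ sum to at most $1$. There are at most $2L$ values of $k(m)$, which proves the first claim.

Since $\Phi''(z)=1/(z+\theta)$, Taylor's formula gives
\begin{equation}\label{eq:ent}
\Ent_P(F)\ge P\,\frac{(F-PF)^2}{2(\max\{F,PF\}+\theta)} .
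\end{equation}
Hence the event $D_m\le4(\mu_m+\theta)$ contributes at most $10(\mu_m+\theta)\mathcal E_P(m)$ to $\Var_P(D_m)$. Off this event, let $z$ be the power of two with $z\le D_m<2z$. Then $z>2(\mu_m+\theta)$ and $(D_m-\mu_m)^2\le2zD_m$. With $\psi_z(F)=P(F\one\{F\ge z\})$, we obtain
\begin{equation}\label{eq:split}
\frac{\Var_P(D_m)}{\mathcal E_P(m)}\le10(\mu_m+\theta)+\sum_{z>2(\mu_m+\theta)}2z\,\frac{\psi_z(D_m)}{\mathcal E_P(m)} .
\end{equation}
Here $z$ ranges over the at most $2L$ powers of two in $(2\theta,1]$. The first terms of \eqref{eq:split} sum to at most $10(2L+1)$.

Fix $z$ and $k$, and consider the indices $m$ with $k(m)=k$ and $z>2(\mu_m+\theta)$. For each of them let $\tau(m)$ be the smallest $\tau\in\pre(m)$ with $P(f_\tau-f_m)\le z/2$. Note that $\tau(m)\le m^-$.

\emph{Each value of $\tau(m)$ contributes little.} Let $m_1<m_2<\cdots$ be the indices with $\tau(m_i)=\tau$, and put $p_i=\psi_z(D_{m_i})$. Let $F=f_\tau-f_{m_i}$. Where $F\ge z$ we have $F-PF\ge F/2$ and $2(F+\theta)\le3F$, so \eqref{eq:ent} gives $\Ent_P(F)\ge\psi_z(F)/12$. Moreover $F\ge D_{m_1}+\dots+D_{m_i}$, and $\psi_z$ is monotone and superadditive on nonnegative functions. Thus $\mathcal E_P(m_i)\ge(\theta+p_1+\dots+p_i)/12$. Since $\sum_i p_i\le1$,
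\[
\sum_i\frac{p_i}{\mathcal E_P(m_i)}\le12\ln(1+1/\theta)\le24L .
\]

\emph{There are few values of $\tau(m)$.} Suppose $\tau=\tau(m)\ge1$ and $k(\tau)=k'$. Then $m<\tau+2^{k'}$, and $P(f_{\tau^-}-f_m)>z/2$ by minimality. So $Pf$ drops by more than $z/2$ within the index block $[\tau-2^{k'},\tau+2^{k'})$. For fixed $k'$ these blocks are disjoint, so there are at most $2/z$ such $\tau$. Counting $\tau=0$, there are at most $1+4L/z\le5L/z$ values in all.

Each choice of $(z,k)$ thus contributes at most $2z\cdot24L\cdot5L/z=240L^2$ to the sum of \eqref{eq:split}. There are at most $4L^2$ choices.

\section{Proof of Lemma~\ref{lem:runs}}\label{app:runs}

We may assume $d_j\ge1$, since otherwise tier $j$ makes no moves. Drop the superscript $j$ and number all moves of the tier by $n=1,2,\dots$. In this appendix, a subscript $n$ on $Q,V,B,\Sigma,\nu$ refers to the start of move $n$. The move has pair $x_n=(s_n,a_n)$, outcome $y_n$ and estimate $\hat q_n$. Let $\rho(n)$ be the first move of its epoch, and put
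\[
P_n=P_{x_n}^{\Sigma_n},\qquad \widetilde P_n=P_{x_n}^{\Sigma_{\rho(n)}},\qquad W_n=V_n-v\ge0,\qquad \Theta=K+E+d+\iota .
\]
The symbol $\sum$ runs over all moves so far, and $\ssum$ over the selected ones. Inequalities \eqref{eq:freedman} and \eqref{eq:mult} are applied to the halted execution at most $CL^2$ times. The total exceptional probability is at most $CL^2e^{-\iota}\le\delta/(4J)$.

\paragraph{Step 1: outdated stopping sets.}
Define
\[
\alpha_n(x)=P_x^{\Sigma_n}(S\setminus B_n),\qquad \beta_n(x)=P_x^{\Sigma_n}(W_n\one_{S\setminus B_n}).
\]
Let $n\le n'$. Since $B_n\subseteq B_{n'}\subseteq\Sigma_{n'}\subseteq\Sigma_n$,
\begin{equation}\label{eq:dom}
P_x^{\Sigma_n}(y)\le P_x^{\Sigma_{n'}}(y)\qquad\text{for all }y\in B_n\cup\{\top,\bot\}.
\end{equation}
Hence $\alpha_{n'}\le\alpha_n$, and the total variation distance between $P_n$ and $\widetilde P_n$ is at most $\alpha_{\rho(n)}(x_n)$. The function $W_n$ is $\Sigma_n$-excessive, vanishes at $\top$ and $\bot$, and is at least $W_{n'}$. By \eqref{eq:exc} and \eqref{eq:dom},
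\[
\beta_{n'}(x)\le P_x^{\Sigma_{n'}}W_n-P_x^{\Sigma_{n'}}(W_n\one_{B_n})\le P_x^{\Sigma_n}W_n-P_x^{\Sigma_n}(W_n\one_{B_n})=\beta_n(x).
\]
Let $Z_n=v+W_n\one_{B_n}$. Splitting $W_n$ over $B_{\rho(n)}$ and its complement, and using $\widetilde P_nv=P_nv$ and \eqref{eq:dom},
\begin{equation}\label{eq:lag}
\widetilde P_nV_n\le P_nZ_n+\beta_{\rho(n)}(x_n).
\end{equation}

For $\varphi=\alpha$ or $\varphi=\beta$ we claim that
\[
\ssum\varphi_{\rho(n)}(x_n)\le d+(1+1/J)\sum\varphi_n(x_n).
\]
Fix a pair and put $l_e=2^{\lfloor e/J\rfloor}$. Epoch $e$ contains at most $l_e$ selected moves; for the last epoch this holds because $l_{JL}=N$. Epoch $0$ contributes at most $1$ to the left side. An epoch $e\ge1$ that has begun contributes at most $l_e\varphi^{(e)}$, where $\varphi^{(e)}$ is the value at its first move. By monotonicity, $l_{e-1}\varphi^{(e)}$ is at most the sum of $\varphi_n$ over epoch $e-1$. The remainder $(l_e-l_{e-1})\varphi^{(e)}$ vanishes unless $J$ divides $e$. In that case it is at most $1/J$ times the sum of $\varphi_n$ over the preceding $J$ epochs. This proves the claim.

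The numbers $\alpha_n(x_n)$ and $\beta_n(x_n)$ are the conditional means of the increments of $E$ and $U$. So \eqref{eq:mult} yields
\begin{equation}\label{eq:ab}
\ssum\alpha_{\rho(n)}(x_n)\le C\Theta,\qquad \ssum\beta_{\rho(n)}(x_n)\le(1+1/J)^2U+d+CL\iota .
\end{equation}

\paragraph{Step 2: drift and variance of the snapshots.}
For $0\le k\le2L$ let $F_{n,k}$ be the snapshot with index $2^k\lfloor\nu_n/2^k\rfloor$. It is known when move $n$ starts, it is nonincreasing in $n$, and $F_{n,0}=V_n$.

Every snapshot $f$ taken up to move $n$ satisfies $f(s_n)\ge P_nf$. This is trivial for $f_0$. For any other, consider the tables at a time when $f$ was current. The action $a_n$ was then active, and the stopping set was some $\Sigma\supseteq\Sigma_n$. Lemma~\ref{lem:inv}(b) and \eqref{eq:exc} give $f(s_n)\ge P^\Sigma_{x_n}f\ge P_nf$.

Let $F_n$ be one of the sequences $v$, $F_{n,k}$, or $F_{n,k'}-F_{n,k}$ with $k'\ge k$. For any $1$-Lipschitz function $\psi$ on $[0,1]$,
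\begin{equation}\label{eq:runs}
\Big|\ssum\big(\psi(F_n(s_n))-\psi(F_n(y_n))\big)\Big|\le K+d .
\end{equation}
Indeed, $y_n=s_{n+1}$ inside a run, and the two ends of a run together contribute at most $1$. Moves start from at most $d/2$ states, and at each of them $F_n$ has total variation at most $2$ over time.

Now let $F_n$ be $v$ or $F_{n,k}$. Put $u_n=F_n(s_n)-P_nF_n\ge0$ and $\sigma_n^2=\Var_{P_n}(F_n)$. Then $\sigma_n^2\le P_nF_n^2-F_n(s_n)^2+2u_n$ and $\Var_{P_n}(F_n^2)\le4\sigma_n^2$. By \eqref{eq:runs} and \eqref{eq:freedman},
\[
\ssum u_n\le K+d+\tfrac18\ssum\sigma_n^2+8\iota,\qquad
\ssum\sigma_n^2\le2(K+d)+\tfrac14\ssum\sigma_n^2+16\iota+2\ssum u_n .
\]
Substituting the first inequality into the second gives
\begin{equation}\label{eq:var}
\ssum(u_n+\sigma_n^2)\le C\Theta .
\end{equation}

\paragraph{Step 3: the quantities $\mathcal E$.}
Let $F_n=F_{n,k'}-F_{n,k}$ with $k'\ge k$. By \eqref{eq:var} for $k$ and for $k'$, both $\ssum|F_n(s_n)-P_nF_n|$ and $\ssum\Var_{P_n}(F_n)$ are at most $C\Theta$. We have
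\[
\Ent_{P_n}(F_n)\le\big[P_n\Phi(F_n)-\Phi(F_n(y_n))\big]+\big[\Phi(F_n(y_n))-\Phi(F_n(s_n))\big]+2L\,|F_n(s_n)-P_nF_n| .
\]
The function $\Phi/(2L)$ is $1$-Lipschitz. After dividing by $2L$, apply \eqref{eq:freedman} with parameter $1$ to the first bracket and \eqref{eq:runs} to the second. This gives $\ssum\Ent_{P_n}(F_n)\le CL\Theta$.

Replacing $P_n$ by $\widetilde P_n$ changes a term by at most $4L\alpha_{\rho(n)}(x_n)$. By \eqref{eq:ab}, the same bound therefore holds for $\widetilde P_n$. Every $f_\tau-f_m$ with $m\in\pre(\nu_n)$ and $\tau\in\pre(m)$ is of the form $F_{n,k'}-F_{n,k}$, and at most $N$ moves are selected. Summing over $k$ and $k'$,
\begin{equation}\label{eq:energy}
\ssum\ \sum_{m\in\pre(\nu_n)\setminus\{0\}}\mathcal E_{\widetilde P_n}(m)\le CL^3\Theta .
\end{equation}

\paragraph{Step 4: estimation errors.}
Let $c_{n,m}$ be the count $c$ used at move $n$ for the stream with last index $m$. By \eqref{eq:tele}, \eqref{eq:est} and the inequality between arithmetic and geometric means,
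\[
\hat q_n-\widetilde P_nV_n\le\frac1N+\sum_{m\in\pre(\nu_n)\setminus\{0\}}\left[\lambda\,\mathcal E_{\widetilde P_n}(m)+\frac{b}{c_{n,m}}\Big(\frac{25\Var_{\widetilde P_n}(D_m)}{\lambda\,\mathcal E_{\widetilde P_n}(m)}+\widetilde P_nD_m\Big)\right].
\]
Within one epoch of one pair, $\widetilde P_n$ is constant. The $i$-th selected move that contributes to a given stream has $c_{n,m}\ge i$, because $i\le N$. So the numbers $1/c_{n,m}$ of one stream sum to at most $1+\ln N\le2L$ over the selected moves.

Apply Lemma~\ref{lem:dyadic} to the realized snapshots. The terms containing $b$ then sum to at most $C\iota L^5/\lambda$ per epoch. There are at most $d_j(JL+1)$ epochs. Together with \eqref{eq:energy},
\begin{equation}\label{eq:err}
\ssum(\hat q_n-\widetilde P_nV_n)\le1+C\lambda L^3\Theta+CL^7\iota\,d_j/\lambda .
\end{equation}

\paragraph{Step 5: conclusion.}
At a selected move, $Q_n(x_n)$ is at most the estimate $\hat q$ of the previous selected move with the same pair, if there is one. Hence $\ssum Q_n(x_n)\le d+\ssum\hat q_n$.

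The function $Z_n$ takes values in $[0,1]$ and differs from $V_n$ only on $S\setminus B_n$. So $\Var_{P_n}(Z_n)\le2\Var_{P_n}(V_n)+2\alpha_{\rho(n)}(x_n)$. By \eqref{eq:freedman}, \eqref{eq:ab} and \eqref{eq:var},
\[
\ssum(P_nZ_n-Z_n(y_n))\le C\lambda\Theta+\iota/\lambda .
\]
Combining these two facts with \eqref{eq:lag}, \eqref{eq:ab} and \eqref{eq:err} bounds $\ssum(Q_n(x_n)-Z_n(y_n))$ by an expression of the form $\Lambda$.

If move $n+1$ continues the run, then $Z_n(y_n)=V_n(y_n)$ and $Q_{n+1}(x_{n+1})=V_{n+1}(y_n)$. The differences between these two numbers sum to at most $d$. At the last move of a finished run, $Z_n(y_n)=v(y_n)$. The two ends of an unfinished run contribute at least $-1$. This proves (a), after enlarging $C$.

For (b), note that $g(x_n)=v(s_n)-P_nv$. By \eqref{eq:freedman} and \eqref{eq:var},
\[
\ssum g(x_n)\le\ssum(v(s_n)-v(y_n))+C\lambda\Theta+\iota/\lambda .
\]
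The sum on the right is at most $1$ plus the sum over finished runs of $v(\text{first state})-v(\text{last outcome})$. Add and subtract the opening values, use (a), and enlarge $C$ once more.

For (c), each move ends with a stop with conditional probability at least $1/h$, and a run contains at most one stop. The claim follows from \eqref{eq:mult} with $k=1$.

\section{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}

For each $j<J$, select the first $N$ moves of tier $j$, so that runs are trials. Apply Lemma~\ref{lem:runs} with $\lambda=\eta_j/(2CL^3)$, where $C\ge1$ is the constant in $\Lambda$. By Lemma~\ref{lem:fail}, with probability at least $1-\delta/2$ there is no failure and all these applications are valid. Work on this event, and consider the moment after any move of the halted execution.

For $j<J$, let $K_j$ be the number of finished trials of tier $j$. Let $Y_j$ be the sum of their \emph{root widths}, meaning $w(s)$ at the start of the trial. For $j\le J$, let $X_j$ be the sum of $w(y)$ over the handovers from tier $j$. A handover starts a trial of lower tier whose root width is $w(y)$, and at most one such trial is not yet finished. Thus
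\begin{equation}\label{eq:hand}
\sum_{i\le j}X_i\le1+\sum_{i<j}Y_i\qquad(j\le J).
\end{equation}
By Lemma~\ref{lem:inv}, at a handover the numbers $V^j(y)-v(y)$ and $v(y)-\lo(y)$ are nonnegative and sum to at most $w(y)$. In particular $U\le X_j$ for tier $j$.

Fix $j<J$. Since $K+E\le2K_j+1$, $2^jd_j\le16G$ and $d\le4G$,
\begin{equation}\label{eq:Lam}
\Lambda\le(1+1/J)^2U+\eta_jK_j+CL^{11}\iota G .
\end{equation}
Define the \emph{deficit} of a finished trial as its opening value minus its score. The score equals $v(y)$ after a stop and $\lo(y)$ after a handover. So Lemma~\ref{lem:runs}(a) gives
\begin{equation}\label{eq:def}
\text{sum of all deficits}\le(1+1/J)^2X_j+\eta_jK_j+CL^{11}\iota G .
\end{equation}

Next we compare root widths with deficits. The first tier-$j$ test of a pair has root width at most $2^{1-j}$. Every later test of that pair has as root width the width left by its previous test. The width left by a completed test is nonnegative. Because $Q^j$ decreases, it is at most $\eta_j$ plus the mean deficit of that test. There are at most $d_j$ incomplete tests. In each of them the deficits sum to at least $-\ell_j\eta_j$, since $Q^j\ge q$ and there is no failure. Consequently
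\begin{equation}\label{eq:Y}
Y_j\le d_j\ell_j(2^{1-j}+\eta_j)+\eta_jK_j+\text{sum of all deficits}.
\end{equation}
A state is tested again at the same tier only if it was not promoted, that is, only if $w(s)>2^{-j}$. Hence
\begin{equation}\label{eq:K}
K_j\le d_j\ell_j+2^jY_j .
\end{equation}
We have $2^{-j}d_j\ell_j\le CL^2\iota G$ and $2\eta_j2^j=1/J$. So \eqref{eq:def}, \eqref{eq:Y} and \eqref{eq:K} combine to
\[
(1-1/J)\,Y_j\le(1+1/J)^2X_j+CL^{11}\iota G .
\]

Let $\omega=(1+1/J)^2/(1-1/J)$, so that $\omega^J\le4e^2$. Summing over the tiers up to $j$ and using \eqref{eq:hand},
\[
\sum_{i\le j}Y_i\le\omega\sum_{i<j}Y_i+CL^{12}\iota G .
\]
Iterating gives $\sum_{j<J}Y_j\le CL^{13}\iota G$. By \eqref{eq:hand} and \eqref{eq:K},
\[
\sum_{j\le J}X_j+\sum_{j<J}\eta_jK_j\le CL^{13}\iota G,\qquad \sum_{j<J}K_j\le CL^{13}\iota G/\xi .
\]

By Lemma~\ref{lem:runs}(c), the bound $G\le d/\xi$ and \eqref{eq:N}, each tier below $J$ has made fewer than $N$ moves. The moment considered was arbitrary. So the execution is never halted, and the bounds above hold at all times.

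Part (b) follows, because tier $J$ has $U\le X_J$ and $E\le1+\sum_{j<J}K_j$. For part (a), a trial with first pair $(s,a)$ has $v(s)-Q^j(s,a)\le g(s,a)\le2w(s)$ by Lemma~\ref{lem:inv}. By Lemma~\ref{lem:runs}(b), the total gap of tier $j$ is therefore at most $2Y_j$ plus the right side of \eqref{eq:Lam}. Summing over $j<J$ gives $CL^{13}\iota G$.

\end{document}
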